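# A Sharp Smoothness Threshold for Envelope Regression with Ignorable Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

With complete data, the envelope method lowers the variance of regression estimates but does not change their rate. We show that the envelope structure can change the rate when data are missing at random and the errors are not normal. We consider $r$ responses whose errors are independent of the predictors and split into independent material and immaterial parts, of dimensions $u$ and $r-u$. Each part has an unknown, locally $\alpha$-Hölder log-density. We assume exponential tails, an envelope in general position, and a probability of a complete record bounded away from zero. The ignorable mechanism is otherwise arbitrary and may be non-monotone. Suppose the predictors are observed, and let $m$ be the smallest number of responses missing from an incomplete pattern. Put $d=(\max\{u,r-u\}-m)_+$. The coefficients have a $\sqrt n$-consistent, asymptotically normal estimator if $\alpha>d/2$, and no estimator is uniformly $\sqrt n$-consistent if $\alpha<d/2$. Without the envelope, the threshold is $(r-m)/2$. When $d=0$, any positive smoothness suffices, however many responses there are. The estimator extends to missing predictors with a sufficiently smooth density. It is not computationally efficient.

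## 1 Introduction

The envelope method (Cook, Li and Chiaromonte, 2010) splits the responses of a multivariate regression into a material part, which carries the regression, and an immaterial part, which is noise. With complete data the benefit is a smaller variance, since least squares already converges at the rate $n^{-1/2}$.

Ma, Liu and Yang (2021) carried the method over to data missing at random (MAR). They define the envelope through the independence of the two parts and fit it by EM under a normal working model. They state that the estimator remains $\sqrt n$-consistent for non-normal errors. However, their verification takes the mean and covariance of the observed variables within a pattern to be those of the whole population. This is correct when data are missing completely at random, but under MAR normal-theory estimates need further conditions (Yuan, 2009). They leave semiparametric inference open. We ask when the coefficients can be estimated at the rate $n^{-1/2}$ with no parametric model for the errors and no model for the mechanism.

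Much is known about related questions. Robins, Rotnitzky and Zhao (1994) derived efficient influence functions under MAR. Robins and Ritov (1997) showed that an unknown mechanism brings a curse of dimensionality, and Robins et al. (2009) quantified it for a missing outcome. In that setting, Hirshberg and Wager (2021) attain the rate $n^{-1/2}$ without regularity of the mechanism, under Donsker conditions. For non-monotone patterns, Sun and Tchetgen Tchetgen (2018) model the mechanism parametrically, and Berrett (2024) lets it depend on fully observed variables. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain nonparametric rates for the full data density under general MAR.

In this paper, we locate the smoothness threshold for the envelope model. The assumptions are those listed in the abstract, made precise in Section 2. With observed predictors the threshold is $\alpha=d/2$. This has three consequences. First, the envelope removes $\min\{u,r-u\}$ dimensions from the curse, or all of them if fewer remain. Second, when $d=0$ we obtain asymptotically normal estimates although the densities are arbitrarily rough and the mechanism is merely measurable. Third, when $u$ is small and few responses are missing, the threshold stays high, and below it no method has a uniform root-$n$ guarantee.

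The gain arises because a conditional expectation given an incomplete record is a ratio of two expressions that are bilinear in the unknown densities. Such expressions can be learned at a cost that does not depend on the number of averaged coordinates. A simple relative of this fact is the root-$n$ estimability of convolutions (Frees, 1994). To exploit it under non-monotone MAR, we calibrate inverse probability weights one record at a time.

The construction borrows several tools from online learning: exponential weights (Cesa-Bianchi and Lugosi, 2006), experts built from mistake bounds (Ben-David, Pál and Shalev-Shwartz, 2009), and matrix prediction (Tsuda, Rätsch and Warmuth, 2005; Hazan, Kale and Shalev-Shwartz, 2012; Aaronson et al., 2018). Repairing a model against a list of tests is the idea of multicalibration (Hébert-Johnson et al., 2018). The lower bound uses correlated random perturbations, as in Robins et al. (2009).

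Section 2 gives the model. Section 3 bounds the bias of a weighted estimator. Section 4 constructs the estimator and states the main results, and Section 5 discusses them. Proofs are in the Appendix.

## 2 Preliminary

Let $X\in\mathbb R^p$, $Y\in\mathbb R^r$ and $D=(X,Y)$. We consider
$$Y=\beta X+\varepsilon,\qquad \varepsilon\text{ independent of }X,$$
with the intercept absorbed in $\varepsilon$. A pattern $S$ is the set of observed coordinates of $D$, and $\mathcal S$ is a fixed nonempty family of incomplete patterns. Let $R_S$ indicate pattern $S$, and let $R=1-\sum_{S\in\mathcal S}R_S$ indicate a complete record. Records are independent and identically distributed.

**Assumption 1 (ignorability and positivity).** For measurable functions $\pi_S$ and a constant $\delta\in(0,1)$,
$$P(R_S=1\mid D)=\pi_S(D_S),\qquad \pi:=1-\sum_{S\in\mathcal S}\pi_S\ge\delta .$$

Let $(\Gamma,\Gamma_0)$ be an unknown orthogonal matrix, where $\Gamma$ has $u$ columns and $1\le u\le r$.

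**Condition 1.** $\operatorname{span}(\beta)\subseteq\operatorname{span}(\Gamma)$.

**Condition 2.** $\Gamma^T\varepsilon$ and $\Gamma_0^T\varepsilon$ are independent.

These are the independence conditions of Ma, Liu and Yang (2021). We do not require $u$ to be minimal. The choice $u=r$ imposes no envelope structure.

Let $m_S$ be the number of responses missing in pattern $S$. Define
$$d_S=\begin{cases}(\max\{u,r-u\}-m_S)_+,&m_S\ge1,\\ u,&m_S=0,\end{cases}\qquad d=\max_{S\in\mathcal S}d_S .$$
For $m_S\ge1$ and a generic $\Gamma$, the observed errors determine $(u-m_S)_+$ linear combinations of the material error and $(r-u-m_S)_+$ of the immaterial error. The larger count is $d_S$.

As an example, take $r=2$, $u=1$ and $\Gamma=(1,-1)^T/\sqrt2$, and allow either response to be missing. Each response mixes the two parts and reveals neither, so $d=0$.

Fix a constant $B$. Let $\mathcal H(\alpha)$ be the class of positive densities whose logarithm has Hölder $C^\alpha$ norm at most $Bt^B$ on $\{|z|\le t\}$, for every $t\ge1$. We use the following regularity conditions.

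- **(A1)** (Moments) $E\exp(|D|/B)\le B$, $\operatorname{Var}(X)\succeq I/B$ and $|\beta|\le B$.
- **(A2)** (Errors) The densities $f_1$ of $\Gamma^T\varepsilon$ and $f_2$ of $\Gamma_0^T\varepsilon$ belong to $\mathcal H(\alpha)$, with $\alpha>0$.
- **(A3)** (Predictors) Either (a) predictors are never missing and their law is otherwise arbitrary, or (b) $X$ has a density $f_X\in\mathcal H(\alpha_X)$ with $\alpha_X>p/2$.
- **(A4)** (General position) For each $S\in\mathcal S$ with $m_S\ge1$, the rows of the missing responses form full-rank submatrices of $\Gamma$ and of $\Gamma_0$, with singular values at least $1/B$.

Let $\mathcal P$ be the set of laws and mechanisms satisfying all of the above. The quantities $\mathcal S,u,\alpha,\alpha_X,B,\delta$ are known. Constants $C,c$ depend only on them and on $p,r$. We write $x\lesssim y$ when $x\le C(\log n)^Cy$.

It is convenient to work on a fine grid. Let $f=f_Xf_1f_2$ be the density of $D$. In case (a) the base measure is the law of $X$ times Lebesgue measure, and we put $f_X=1$ and $\alpha_X=\infty$. Let $\alpha_0=\min\{\alpha,\alpha_X,1\}$ and $L=\lceil\log n\rceil^2$. Cut the box $[-L,L)^{p+r}$ into dyadic cells with side of order $n^{-4/\alpha_0}$. There are at most $n^C$ cells. A *step function* is a function constant on cells.

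Let $\bar f$ equal $f$ at the cell centres, be constant on cells, vanish outside the box, and be rescaled to a density. On the box $\bar f/f=1+O(n^{-3})$, and the box has probability $1-O(n^{-3})$. Samples from $f$ and $\bar f$ under the same mechanism can therefore be coupled to agree with probability $1-O(n^{-2})$.

Unless stated otherwise, $E$, $P$ and the $L^2$ norm $\|\cdot\|$ refer to $\bar f$. We write $E_Sg=E(g\mid D_S)$. For a step function $g$ this is a step function, given by a ratio of sums over cells. That ratio does not involve the law of $X$ in case (a).

Since $\beta=\operatorname{Cov}(Y,X)\operatorname{Var}(X)^{-1}$, it suffices to estimate $\psi=E_fh(D)$ when $h$ is a coordinate of $D$ or a product of two coordinates. We replace $h$ by its values at the cell centres. Then $\|h\|\le C$, $\|h\|_\infty\lesssim1$ and $Eh=\psi+O(n^{-2})$.

## 3 The Bias of a Weighted Estimator

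A *working mechanism* is a family $a=(a_S)$ of step functions of $D_S$ with values in $[n^{-2},1/\delta]$. We do not require their sum $a_+$ to be below one. Define
$$\omega=\frac1{\max\{1-a_+,\delta/2\}},\qquad \mathcal V=\{a_+>1-\delta/2\}.$$
The weighted term $R\omega h$ has bias $E\{(\pi\omega-1)h\}$.

A *test* is a family $v=(v_S)$ of step functions of $D_S$, with $\|v\|^2=\sum_S\|v_S\|^2$. Put
$$U(v)=\sum_S(R_S-R\omega a_S)\,v_S(D_S),\qquad \bar U(v)=E\,U(v).$$
The variable $U(v)$ is observable. Its mean would vanish if $a$ were the true mechanism, and $|\bar U(v)|\le C\|v\|$.

Consider the operator
$$Mg=g/\omega+\sum_Sa_SE_Sg .$$
It is self-adjoint, with spectrum in $[\delta/2,\Lambda]$, where $\Lambda=1+|\mathcal S|/\delta$. Let $g^\circ=M^{-1}h$. Let $g^+$ minimize $\frac12E(gMg)-E(gh)$ over step functions that are nonnegative on $\mathcal V$. Write $v(g)=(-E_Sg)_{S\in\mathcal S}$.

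**Lemma 1.** *For every working mechanism and every step function $h$,*
$$E\{(\pi\omega-1)h\}\le\bar U\{v(g^+)\},\qquad \|g^+\|\le C\|h\|,\qquad \|g^+-g^\circ\|\le C\|g^\circ1_{\mathcal V}\| .$$

Thus one test controls the bias from above, and the corresponding test for $-h$ controls it from below. The sign constraint on $\mathcal V$ is what lets us use any $\delta>0$.

## 4 The Calibrated Estimator

### 4.1 The updates

Records are processed in the order $t=1,\dots,n$. The working mechanism $a_t$ is computed from earlier records, and a subscript $t$ on $\omega,\mathcal V,U,\bar U,M,g^\circ,g^+$ refers to $a_t$. A *test process* $e=(e_t)$ is a rule that computes a test $e_t$ from earlier records.

Let $\mathcal E_1,\mathcal E_2,\dots$ be finitely many finite lists of test processes. Each contains zero and has at least two members. Give list $l$ a scale $\sigma_l>0$, and put
$$\lambda_l=\frac{1}{\sigma_l}\sqrt{\frac{\log|\mathcal E_l|}{n}},\qquad \tau=\frac{c}{\sum_l\lambda_l^{-1}},\qquad \Delta=\sum_l\sigma_l\sqrt{n\log|\mathcal E_l|},$$
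where $c$ is a small constant. For $e\in\mathcal E_l$, let $e'$ be $e$ with all values exceeding $c/\lambda_l$ in absolute value replaced by zero. Evaluate at record $t$
$$z_t(e)=\lambda_lU_t(e'_t)-\delta^{-1}\lambda_l^2R\sum_S(e'_{t,S})^2 .$$
Let $\bar e^{\,l}_t$ be the average of $e_t'$ over $\mathcal E_l$, with weights proportional to $\prod_{t'<t}\{1+z_{t'}(e)\}$. Starting from $a_{1,S}=1$, set
$$a_{t+1,S}=a_{t,S}\exp\Big(\tau\sum_l\bar e^{\,l}_{t,S}\Big),\quad\text{clipped to }[n^{-2},1/\delta].$$

**Lemma 2.** *There is a random variable $Z\ge0$ with $EZ\le C$ and the following property. Whenever $e^l\in\mathcal E_l$ satisfy $n^{-1}\sum_t\|e_t^l\|^2\le K\sigma_l^2$ for every $l$,*
$$\sum_l\sum_t\bar U_t(e^l_t)\le(Z+CK)\Delta .$$
*The $e^l$ may be chosen after seeing the whole sample.*

### 4.2 Selection of the tests

The tests in Lemma 1 depend on the unknown law, so we need short lists that approximate them. This is where the envelope structure enters.

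A *query* consists of a pattern $S$, a cell of $D_S$ and a step function $g$. An answer is *$\eta$-correct* if it differs from $E_Sg$ at that cell by at most $\eta(E_Sg^2)^{1/2}$. We consider deterministic procedures that answer queries and change state only when given a hint about a query.

**Lemma 3.** *There is an exponent $\varsigma$, with $1\le\varsigma<2$ if $\alpha>d/2$ and $\varsigma=d/\alpha$ otherwise, such that the following holds. For each $\eta\in[1/n,1]$ there are a number $K\lesssim\eta^{-\varsigma}$ and a procedure with at most $e^K$ initial states and $n^C$ possible hints. For every law in the model, some initial state and some choice of a hint after each incorrect answer ensure that, on any sequence of queries, at most $K$ answers fail to be $\eta$-correct.*

**Lemma 4.** *Let $h_t$ be step functions computed from earlier records, with $\|h_t\|\le C$, and define $g_t^+$ using $h_t$. For each $\eta\in[1/n,1]$ there is a list $\mathcal C(h,\eta)$ of test processes with $\log|\mathcal C(h,\eta)|\lesssim\eta^{-\varsigma}$. For every law in the model and every sample, some member satisfies $\|e_t-v(g_t^+)\|\le C\eta$ for all $t\le n$.*

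We also set aside $\lceil n/\log n\rceil$ further records for a pilot estimate. This does not affect any asymptotic statement.

**Lemma 5.** *There are $\kappa>0$ and a positive step function $\hat f$, computed from the pilot records, whose conditional expectations $\hat E_S$ have the following property. With probability tending to one uniformly over $\mathcal P$,*
$$\|\hat E_Sg-E_Sg\|\le n^{-\kappa}\|g\|_\infty\quad\text{for all }S\text{ and all bounded }g .$$

Suppose $\alpha>d/2$. Starting from $G=0$, apply
$$G\leftarrow G-\Lambda^{-1}(M_tG-h)$$
a total of $\lfloor\min\{\kappa/2,1/32\}\log_2n\rfloor$ times, with $\hat E_S$ in place of $E_S$. Call the result $\hat G_t$, and put $\hat e_t=(-\hat E_S\hat G_t)_S$.

Let $\eta_l=2^{-l}n^{-\kappa_2}$, where $\kappa_2>0$ is specified in Appendix B. Stop at the last index with $\eta_l\ge n^{-1/\varsigma}$. We use the following lists, adding zero to each.

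- **(L1)** For each sign, $\{e\mp\hat e:e\in\mathcal C(\pm h,\eta_0)\}$ with scale $\eta_0$. For each sign and each $l\ge1$, $\{e-\tilde e:e\in\mathcal C(\pm h,\eta_l),\ \tilde e\in\mathcal C(\pm h,\eta_{l-1})\}$ with scale $\eta_l$.
- **(L2)** The list $n^{-1/4}\mathcal C(1_{\mathcal V_t},n^{-1/8})$, with scale $n^{-1/4}$.
- **(L3)** The processes $n^{-1/4}(\log b_S-\log a_{t,S})_S$, with scale $n^{-1/4}\log n$. Here $b$ runs over the first $n$ members of a fixed enumeration of families $(b_S)$ of rational polynomials clipped to $[1/k,1]$, $k\in\mathbb N$. They are evaluated at cell centres and bounded below by $n^{-2}$.

The estimator is
$$\hat\psi=\frac1n\sum_{t=1}^n\zeta_t,\qquad \zeta_t=R\omega_th-U_t(\hat e_t),$$
where $\zeta_t$ is evaluated at record $t$. If $\alpha\le d/2$, we use only (L1), with $\hat e=0$ and $\eta_l=2^{-l}$. We run the procedure for each first and second moment and substitute the results into the formula for $\beta$ to obtain $\hat\beta$.

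### 4.3 Asymptotics

In the next two propositions, probabilities refer to the original law $f$. Let $E^f_S$ denote conditional expectation under $f$. Let $g^*$ be the unique square-integrable solution of $\pi g^*+\sum_S\pi_SE_S^fg^*=h$, for the original polynomial $h$. Put
$$\zeta^*=Rg^*+\sum_SR_SE_S^fg^* .$$
Then $\zeta^*-\psi$ is the efficient influence function in the MAR model that leaves the law of $D$ unrestricted (Robins, Rotnitzky and Zhao, 1994).

**Proposition 1.** *Suppose Assumption 1, Conditions 1–2 and (A1)–(A4) hold.*

*(a) If $\alpha>d/2$, then*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}P\big(\sqrt n\,|\hat\beta-\beta|>x\big)=0 .$$
*For each fixed member of $\mathcal P$, $\hat\psi=n^{-1}\sum_t\zeta_t^*+o_p(n^{-1/2})$. Hence $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero. The sample covariance of the $\zeta_t$ and the delta method estimate its variance consistently.*

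*(b) If $\alpha\le d/2$, then $\sup_{\mathcal P}P\{|\hat\beta-\beta|>n^{-\alpha/d}(\log n)^C\}\to0$.*

**Proposition 2.** *Suppose that some $S\in\mathcal S$ misses at least one response, retains at least one predictor, and has $d_S\ge1$. If $B$ is large enough, then*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P}P\Big\{|\tilde\beta-\beta|\ge n^{-2\alpha/(2\alpha+d_S)}(\log n)^{-C}\Big\}\ge\frac12,$$
*where the infimum is over all estimators. In particular, no estimator is uniformly $\sqrt n$-consistent if $\alpha<d_S/2$.*

If predictors are never missing, every pattern misses a response and retains the predictors. We therefore obtain the threshold for every family of patterns.

**Corollary 1.** *Suppose predictors are never missing and $B$ is large enough. Let $m=\min_Sm_S$, so that $d=(\max\{u,r-u\}-m)_+$. Uniformly $\sqrt n$-consistent estimation over $\mathcal P$ is possible if $\alpha>d/2$ and impossible if $\alpha<d/2$. At $\alpha=d/2$ it is possible up to a logarithmic factor.*

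For instance, let $r=20$ and suppose each incomplete record misses ten responses. Without an envelope the threshold is $\alpha=5$. With $u=10$, every $\alpha>0$ suffices.

## 5 Discussion

Under MAR, the law of the immaterial part cannot simply be discarded, because the mechanism may depend on it. The difficulty is governed by how many dimensions of a single independent part remain visible in an incomplete record. The visible dimensions of the two parts do not add.

Several questions remain. Our lists are superpolynomially long, so Proposition 1 is a statement about what the data permit rather than a practical algorithm. Its limiting variance is the bound of the unrestricted model, and we do not claim efficiency within the envelope model. Below the threshold, our upper and lower rates do not match. With missing predictors, we prove sharpness only when $d$ is attained by a pattern covered by Proposition 2.

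## Appendix A. Proof of Lemmas

### Proof of Lemma 1

For any step function $g$, we have $E(\pi_SE_Sg)=E(\pi_Sg)$ and $\sum_Sa_SE_Sg=Mg-g/\omega$. Hence
$$\bar U\{v(g)\}=-E\{(1-\pi)g\}+E(\pi\omega Mg)-E(\pi g)=E(\pi\omega Mg)-Eg .$$
Since $E(Mg)=E(g\,M1)$, this equals
$$E\{(\pi\omega-1)Mg\}+E\{(M1-1)g\},\qquad M1=\max\{1,a_++\delta/2\}.$$
Take $g=g^+$. Off $\mathcal V$, optimality gives $Mg^+=h$, and $M1=1$. On $\mathcal V$ we have $Mg^+\ge h$, $g^+\ge0$, $M1\ge1$ and $\pi\omega\ge2$. The first claim follows.

Optimality also gives $E(g^+Mg^+)=E(g^+h)$, which proves the second claim. Finally, $g^+$ is the feasible point nearest to $g^\circ$ in the norm defined by $M$, and $g^\circ1_{\mathcal V^c}$ is feasible. This proves the third. ∎

### Proof of Lemma 2

*The weights.* Fix a list of size $N$ and drop the index $l$. Let $E_t$ denote expectation given the records before $t$, and let $\bar z_t$ be the weighted average of the $z_t(e)$. For small $c$, $|z_t(e)|\le1/2$. By $\pi\ge\delta$ and Jensen's inequality,
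$$E_t\bar z_t\le\lambda\bar U_t(\bar e_t)-\lambda^2\|\bar e_t\|^2 .$$
Truncation changes $\bar U_t(e_t)$ by at most $C\lambda\|e_t\|^2$, and $E_tz_t(e)^2\le C\lambda^2\|e_t\|^2$. Therefore
$$q_t(e):=E_tz_t(e)-2E_tz_t(e)^2\ge\lambda\bar U_t(e_t)-C\lambda^2\|e_t\|^2 .$$

Because $1/(1+z)\le1-z+2z^2$ for $|z|\le1/2$, both of
$$\xi=\prod_t\frac{1+\bar z_t}{1+E_t\bar z_t},\qquad \xi'=\frac1N\sum_e\prod_t\frac{\exp q_t(e)}{1+z_t(e)}$$
have mean at most one. The definition of the weights gives $\prod_t\{1+z_t(e)\}\le N\prod_t(1+\bar z_t)$. Thus, for every $e$,
$$\sum_tq_t(e)\le2\log N+\log\xi+\log\xi'+\sum_tE_t\bar z_t .$$
Put $Z_l=\log(1+\xi)+\log(1+\xi')$, so that $EZ_l\le2$. We have shown
$$\sum_t\{\bar U_t(e_t)-C\lambda_l\|e_t\|^2\}\le\sum_t\{\bar U_t(\bar e^{\,l}_t)-\lambda_l\|\bar e^{\,l}_t\|^2\}+\frac{2\log|\mathcal E_l|+Z_l}{\lambda_l}.\tag{1}$$

*The mechanism.* Define
$$\rho(x)=\int_0^x\frac{dy}{\max\{1-y,\delta/2\}},\qquad \Phi(a)=E\Big\{\pi\rho(a_+)-\sum_S\pi_S\log a_S\Big\}.$$
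Then $\Phi(a_1)\le C$, and $\Phi\ge-C$ on working mechanisms. The derivative of $\Phi$ with respect to $\log a$ in direction $v$ is $-\bar U(v)$.

Write $\bar e_t=\sum_l\bar e_t^{\,l}$. Since $\tau|\bar e_{t,S}|\le1$ and $\rho'$ is bounded and Lipschitz, the update before clipping changes $\Phi$ by at most $-\tau\bar U_t(\bar e_t)+C\tau^2\|\bar e_t\|^2$. Clipping from above does not increase $\Phi$, because the integrand has derivative $\pi\omega-\pi_S/a_S\ge0$ when $a_S\ge1/\delta$. Clipping from below increases it by at most $Cn^{-2}$.

By Cauchy–Schwarz, $\tau\|\bar e_t\|^2\le c\sum_l\lambda_l\|\bar e^{\,l}_t\|^2$. For small $c$, summing over $t$ gives
$$\sum_l\sum_t\{\bar U_t(\bar e^{\,l}_t)-\lambda_l\|\bar e^{\,l}_t\|^2\}\le C/\tau\le C\Delta .$$
Now sum (1) over $l$. Both $n\lambda_l\sigma_l^2$ and $\lambda_l^{-1}\log|\mathcal E_l|$ equal the $l$th term of $\Delta$, and the lemma follows. ∎

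### Proof of Lemma 3

We treat each pattern separately and add the costs. The *cost* of an initial specification is the logarithm of the number of possibilities.

A Hölder ball of order $\alpha$ on a $k$-dimensional cube has a uniform $\eta$-net of cost $O(\eta^{-k/\alpha})$ (Kolmogorov and Tikhomirov, 1959). Our cubes and norms add only logarithmic factors. Also, multiplying $f$ by a factor $1+O(c\eta)$ changes $E_Sg$ by $O(c\eta)E_S|g|$. We may therefore put the following in the initial state and treat them as exact:

- $\log f_X$, to accuracy $c\eta$, at cost $\lesssim\eta^{-p/\alpha_X}$;
- the coefficients of the linear maps used below, to accuracy $n^{-C}$, at cost $\lesssim1$.

If $m_S=0$, then $f_2$ cancels from $E_S$. Specifying $\log f_1$ as well costs $\lesssim\eta^{-u/\alpha}$, and no hints are needed. Assume from now on that $m=m_S\ge1$.

*Step 1: coordinates.* Write a point as $(w,s)$, where $s\in\mathbb R^m$ holds the missing responses. Let $\Gamma_I$ be the corresponding rows of $\Gamma$. Let the columns of $N_1$ be an orthonormal basis for the complement of the range of $\Gamma_I^T$. By (A1) and (A4),
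$$\Gamma^T(y-\beta x)=\Gamma_I^T(s+b_1)+N_1z_1,$$
where $b_1$ and $z_1\in\mathbb R^{(u-m)_+}$ are linear in $w$ with bounded coefficients. Doing the same for $\Gamma_0$ gives
$$f(w,s)=f_X(x)\,\phi_1(z_1,s+b_1)\,\phi_2(z_2,s+b_2).$$
Each $z_i$ has dimension at most $d$, and each $\phi_i$ has at most $r$ arguments. These lie in a cube of side $\lesssim1$, on which $\log\phi_i$ has $C^\alpha$ norm $\lesssim1$.

Split this cube into coarse dyadic cubes of side about $(\log n)^{-C}$. At cost $\lesssim1$, specify functions $\nu_i$, constant on coarse cubes, with $\nu_i/4\le\phi_i\le\nu_i$. Put $\nu=f_X\nu_1\nu_2$, so that $f\le\nu\le16f$. Let $F$ be the number of grid points $s$. Since $\log f$ varies by at most one over distances $(\log n)^{-C}$, for each $w$
$$F\max_s\nu\lesssim\sum_s\nu .\tag{2}$$

*Step 2: scales.* Subdivide the coarse cubes dyadically $j$ times. The piecewise Taylor polynomial of $\phi_i/\nu_i$ on this generation has error $\lesssim2^{-j\alpha}$. Taking successive differences, and stopping when $2^{-j\alpha}$ is of order $n^{-3}$, we obtain
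$$\phi_i/\nu_i=H\sum_{j,k}2^{-j\alpha}c_{ijk}\,p_{ijk}+O(n^{-2}).$$
Here $H\lesssim1$ is known, and $k$ takes boundedly many values. The $p_{ijk}$ are known piecewise monomials bounded by one. The unknown $c_{ijk}$ take values in $[-1,1]$ and are constant on cubes of generation $j$. All these cubes are unions of grid cells.

*Step 3: one value of $w$.* We want to approximate $\sum_sgf$ to within
$$c\eta\Big(\sum_sg^2\nu\sum_s\nu\Big)^{1/2}.\tag{3}$$
The remainder in Step 2 is negligible for this purpose. Multiplying the two expansions gives $\lesssim1$ terms. A term with generations $(j,j')$ equals
$$H^2\,2^{-(j+j')\alpha}\Big(F\sum_sg^2\nu^2\Big)^{1/2}\cdot\frac1F\sum_s\chi_s\,c_{1jk}(z_1,s+b_1)\,c_{2j'k'}(z_2,s+b_2),$$
where the weights $\chi_s$ are known and $\sum_s\chi_s^2\le F$.

Regard $c_{1jk}$ as a vector indexed by two things: the generation-$j$ cube containing $z_1$, and the grid cell containing $s+b_1$. It has $\lesssim2^{jd}F$ entries, and distinct $s$ select distinct entries. The same holds for $c_{2j'k'}$. The last factor above is therefore of the form treated in Lemma 6 of Appendix C.

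By (2), it suffices to predict that factor to within $\eta'=\eta2^{(j+j')\alpha}(\log n)^{-C}$. By Lemma 6, the number of larger errors for this term, over all $w$ and $g$, is
$$\lesssim\eta^{-2}\,2^{d\max\{j,j'\}-2\alpha(j+j')}.\tag{4}$$

Suppose $\alpha>d/2$. Put all coefficients of generations up to $j_0$ in the initial state, to accuracy $n^{-C}$, at cost $\lesssim2^{j_0r}$. Terms with $\max\{j,j'\}\le j_0$ are then known. The others contribute $\lesssim\eta^{-2}2^{-j_0(2\alpha-d)}$ by (4). Balancing these two bounds gives the exponent $2r/(r+2\alpha-d)<2$.

Suppose $\alpha\le d/2$. Terms with $\eta'\ge1$ are predicted by zero. The others have $2^{(j+j')\alpha}\lesssim1/\eta$, so (4) is $\lesssim\eta^{-d/\alpha}$.

*Step 4: a query.* The value $E_Sg$ is $\sum gf/\sum f$, with sums over $s$ and the missing predictors. Answer with the ratio of the predicted sums, or with zero if the denominator is not positive.

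If no predictor exceeds its tolerance, then (3) and Cauchy–Schwarz bound the numerator error by $16c\eta(E_Sg^2)^{1/2}\sum f$. The denominator error is at most $16c\eta\sum f$. For small $c$, the answer is $\eta$-correct.

After an incorrect answer, some predictor has therefore exceeded its tolerance. The hint names that predictor, the value of $w$, whether the numerator or denominator was involved, and the sign of the error. There are at most $n^C$ such hints. The predictor is then updated as in Lemma 6. Taking $\varsigma$ to be the largest of one and the exponents above completes the proof. ∎

### Proof of Lemma 4

We may assume that $\eta$ is below a small constant. Let $\Pi_t$ take positive parts on $\mathcal V_t$ and leave other values unchanged. The map
$$G\mapsto\Pi_t\{G-\Lambda^{-1}(M_tG-h_t)\}$$
is an $L^2$ contraction with factor $1-\delta/(2\Lambda)$ and fixed point $g_t^+$.

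Iterate it $J=\lceil C\log n\rceil$ times from $G_0=0$, replacing each $E_SG_j$ by answers to queries. If all answers are $\eta$-correct, step $j$ is perturbed by at most
$$C\eta\|G_j\|\le C\eta\|G_j-g_t^+\|+C\eta .$$
Hence $\|G_J-g_t^+\|\le C\eta$. The negatives of the answers for $G_J$ form a test within $C\eta$ of $v(g_t^+)$.

A member of $\mathcal C(h,\eta)$ is specified by an initial state from Lemma 3 and at most $K$ instructions of the form $(t,j,S,\text{cell},\text{hint})$. At stage $(t,j)$ it first takes the listed hints about the queries $(S,\text{cell},G_j)$. It then answers all queries about $G_j$. Each member uses only earlier records, and there are at most $e^Kn^{CK}$ members.

Given the law and the sample, choose the instructions as follows. Whenever some query at the current stage would be answered incorrectly, supply its hint. Lemma 3 shows that at most $K$ instructions are used. All answers of the resulting member are $\eta$-correct. ∎

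### Proof of Lemma 5

On the box, $\log f$ has $C^{\alpha_0}$ norm $\lesssim1$. Put $k=(p+r)/\alpha_0$ and $\eta=n^{-1/(2+k)}$. The step versions of the model densities contain an $\eta$-net, in the uniform distance between logarithms, of cost $\lesssim\eta^{-k}$. Each net point has total mass at most $1+O(n^{-3})$.

Let $\hat f$ maximize the ignorable log-likelihood of the pilot records over this net. Each summand is $\lesssim1$ in absolute value. By Hoeffding's inequality and a union bound, all average log-likelihoods are within $\lesssim\eta$ of their means, with probability tending to one.

The Kullback–Leibler divergence between the observed data laws under $\bar f$ and $\hat f$, with the same mechanism, is then $\lesssim\eta$. Up to $O(n^{-3})$ it dominates their squared Hellinger distance. The complete records contribute at least $\delta\int(\bar f^{1/2}-\hat f^{1/2})^2$ to that distance. Thus $\int|\bar f-\hat f|\lesssim\eta^{1/2}$. Finally,
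$$\|\hat E_Sg-E_Sg\|^2\le2\|g\|_\infty E|\hat E_Sg-E_Sg|\le4\|g\|_\infty^2\int|\bar f-\hat f| .\tag{5}$$
∎

## Appendix B. Proof of Propositions

### Proof of Proposition 1

*Step 1: preparation for (a).* Work on the event of Lemma 5 and on $\{Z\le\log n\}$. Its probability tends to one uniformly.

After $j$ steps, the iteration defining $\hat G_t$ has supremum norm at most $2^j\|h\|_\infty$. It is an $L^2$ contraction towards $g_t^\circ$, perturbed at step $j$ by at most $Cn^{-\kappa}2^j\|h\|_\infty$. Hence there is $\kappa_1>0$ such that, for all $t$,
$$\|\hat G_t\|_\infty\lesssim n^{1/32},\qquad \|\hat G_t-g_t^\circ\|+\|\hat e_t-v(g_t^\circ)\|\lesssim n^{-\kappa_1}.\tag{6}$$
Take $\kappa_2=\min\{\kappa_1,1/32\}/2$. The lists (L1), (L2) and (L3) contribute to $\Delta$ amounts $\lesssim n^{1/2}\eta_0^{1-\varsigma/2}$, $n^{3/8}$ and $n^{1/4}$, respectively. Since $\varsigma<2$, we have $\Delta\lesssim n^{1/2-c}$.

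*Step 2: the set $\mathcal V_t$ is usually small.* On $\mathcal V_t$ we have $\pi\omega_t-1\ge1$. Apply Lemmas 1 and 4 with $h_t=1_{\mathcal V_t}$, and then Lemma 2 with (L2). This gives
$$\frac1n\sum_tP(\mathcal V_t)\lesssim n^{-1/8}+n^{-3/4}\Delta\lesssim n^{-1/8}.$$
Return to the target $h$. By Lemma 1 and (6),
$$\|g_t^+-g_t^\circ\|\lesssim n^{-\kappa_1}+n^{1/32}P(\mathcal V_t)^{1/2}.$$
For large $n$ it follows that
$$\frac1n\sum_t\|v(g_t^+)-\hat e_t\|^2\le\eta_0^2.\tag{7}$$

*Step 3: the bias.* By Lemma 1,
$$E_t\zeta_t-Eh\le\bar U_t\{v(g_t^+)-\hat e_t\}.$$
Let $e^l\in\mathcal C(h,\eta_l)$ be the members given by Lemma 4. Up to a remainder of norm $O(n^{-1/\varsigma})$,
$$v(g_t^+)-\hat e_t=(e^0_t-\hat e_t)+\sum_{l\ge1}(e^l_t-e_t^{l-1}).$$
By (7) and Lemma 4, these terms meet the norm requirement of Lemma 2 for (L1). The same argument applies to $-h$. Therefore
$$\Big|\sum_t(E_t\zeta_t-Eh)\Big|\lesssim\Delta+n^{1-1/\varsigma},\tag{8}$$
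and the left side is $o(\sqrt n)$.

By (6), the martingale differences $\zeta_t-E_t\zeta_t$ have conditional variance at most $C$. Chebyshev's inequality gives uniform $\sqrt n$-consistency of $\hat\psi$, and (A1) transfers it to $\hat\beta$.

In case (b), take $\hat e=0$ and $\eta_0=1$. The norm requirement for the first term holds by Lemma 1. Now $\Delta\lesssim n^{1-1/\varsigma}$ with $\varsigma=d/\alpha$, and (8) proves the stated rate.

*Step 4: the limit in (a).* Fix a member of $\mathcal P$. The functional $\Phi$ is convex in $\log a$, so
$$\Phi(a_t)\le\Phi(b)+\bar U_t(\log b-\log a_t).$$
For each fixed $b$ in (L3), Lemma 2 gives $n^{-1}\sum_t\Phi(a_t)\le\Phi(b)+o_p(1)$.

The functions $\max\{\pi_S,1/k\}$ can be approximated in probability by polynomials clipped to $[1/k,1]$. Let the approximation improve, and then let $k\to\infty$. Bounded convergence gives
$$n^{-1}\sum_t\Phi(a_t)\le\Phi\{(\pi_S)\}+o_p(1).$$
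Since $\rho$ is convex and $\rho'(1-\pi)=1/\pi$,
$$\Phi(a)-\Phi\{(\pi_S)\}\ge\sum_SE\Big\{a_S-\pi_S-\pi_S\log\frac{a_S}{\pi_S}\Big\}\ge\frac\delta2\sum_S\|a_S-\pi_S\|^2 .$$
Thus $n^{-1}\sum_t\|a_{t,S}-\pi_S\|^2\to0$ in probability.

Next, $\|(E_S-E_S^f)g^*\|\to0$. This holds for bounded functions by the calculation in (5), and it extends to $g^*$ because $\bar f\le2f$. We also have $|1/\omega_t-\pi|\le\sum_S|a_{t,S}-\pi_S|$, and all these multipliers are bounded. Truncating $g^*$ and $E_S^fg^*$ therefore shows that
$$\frac1n\sum_t\|g_t^\circ-g^*\|^2\le\frac Cn\sum_t\|h-M_tg^*\|^2\to0\quad\text{in probability}.$$

If $\hat e_t$ is replaced by $v(g_t^\circ)$, then $\zeta_t$ becomes $Rg_t^\circ+\sum_SR_SE_Sg_t^\circ$. By (6), $n^{-1}\sum_tE_t(\zeta_t-\zeta_t^*)^2\to0$ in probability. The martingale formed from these differences is therefore $o_p(\sqrt n)$.

Together with (8) and $E\zeta^*=\psi+o(n^{-1/2})$, this proves asymptotic linearity. The same mean-square convergence gives consistency of the sample covariance. The coupling of Section 2 returns us to $f$. ∎

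### Proof of Proposition 2

Write $m=m_S$ and, within this proof, $d=d_S$. Let $I$ and $O$ index the missing and observed responses. Relabel so that $X_1$ is observed and $Y_r$ is missing. Only complete records and pattern $S$ will occur.

*Step 1: two normal laws.* Fix $(\Gamma,\Gamma_0)$ such that all submatrices in (A4) have full rank, and let $\gamma$ be the first column of $\Gamma$. Let $f_\theta$ be the law under which
$$X\sim N(0,I_p),\qquad Y\mid X\sim N\{(\gamma+\theta e_r)X_1,\ I_r\}.$$
For small $\theta$ and large $B$ it belongs to the model, with $\Gamma$ rotated by $O(\theta)$. The law of $D_S$ does not depend on $\theta$. Put $\varepsilon=Y-\gamma X_1$.

Let $G$ be whichever of $\Gamma,\Gamma_0$ has $m+d$ columns. Let the columns of $N$ be an orthonormal basis of $\ker G_I$. Then $z=N^TG^T\varepsilon\in\mathbb R^d$ is a function of $D_S$.

Choose $b$ in the row space of $G_I$ such that $G_Ib$ is the unit vector for response $r$. Put $W=b^TG^T\varepsilon/|b|$. Under $f_0$, the variables $z$ and $W$ are independent standard normal. Moreover, $\varepsilon_r=|b|W-(G_Ob)^T\varepsilon_O$.

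With $x=\theta|b|X_1$, the generating function of the Hermite polynomials gives
$$\frac{f_\theta}{f_0}=A\sum_{k\ge0}\frac{x^k}{k!}\mathrm{He}_k(W),\qquad A=\exp\Big\{\frac{x^2-\theta^2X_1^2}2-\theta X_1(G_Ob)^T\varepsilon_O\Big\}.\tag{9}$$
Both $x$ and $A$ are functions of $D_S$. Let $\mathcal T=\{|D|\le\log n\}$ and $\mathcal T_S=\{|D_S|\le\log n\}$. On $\mathcal T_S$ we have $|x|+|A-1|\lesssim\theta$.

*Step 2: two priors.* Set
$$\ell=n^{-2/(2\alpha+d)},\qquad \theta=\ell^\alpha(\log n)^{-C_1},\qquad \theta'=\theta(\log n)^2,$$
with $C_1$ large. Fix an integer $K$ such that $\theta^{K+1}\le n^{-4}$.

For $1\le k\le K$, obtain $H_k$ by smoothly cutting off $\mathrm{He}_k$ at distance $(\log n)^2$ and subtracting its normal mean. Then $H_k$ has $C^\alpha$ norm $\lesssim1$, and $H_k(W)=\mathrm{He}_k(W)+O(n^{-4})$ on $\mathcal T$.

Take a smooth $\varphi$ supported in $(-1,1)^d$ with $\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)^2=1$. With independent uniform signs $\sigma_{jk}$, define
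$$s_k(z)=\sum_j\sigma_{jk}\,\varphi(z/\ell-j),\qquad Q=1_{\mathcal T_S}\sum_{k=1}^K\frac{x^k}{k!\,\theta'}\,s_k(z).$$
The average of $s_ks_{k'}$ over signs is $1\{k=k'\}$, and $|Q|\le C/\log n$. Let $\pi_0=(1+\delta)/2$. Let $\tilde A=A$ on $\mathcal T_S$ and $\tilde A=1$ elsewhere. Consider the following two priors.

- Under the first, the density is $f_\theta$, and a record is complete with probability $\pi_0(1+Q)$.
- Under the second, the density is $f_\sigma=f_0\{1+\theta'\sum_ks_k(z)H_k(W)\}$, and a record is complete with probability $\pi_0\tilde A(1+Q)$.

Both mechanisms depend only on $D_S$ and satisfy Assumption 1 for large $n$. The density $f_\sigma$ changes only the law of $G^T\varepsilon$, by a factor with conditional mean one given $z$. The logarithm of this factor has $C^\alpha$ norm $\lesssim\theta'\ell^{-\alpha}$, which is at most one for large $C_1$. Both priors are therefore supported on $\mathcal P$. Their coefficient matrices differ by $\theta$.

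*Step 3: one record.* Average over the signs. The density of complete records is $\pi_0f_\theta$ under the first prior. Under the second, on $\mathcal T_S$, it is
$$\pi_0Af_0\Big\{1+\sum_{k=1}^K\frac{x^k}{k!}H_k(W)\Big\}.$$
By (9) and the normal tails, these differ by $O(n^{-3})$ in $L^1$.

The averaged laws of $D_S$ coincide. The density of incomplete records is the density of $D_S$ minus the marginal density of complete records. Hence the two averaged laws of one record differ by $O(n^{-3})$ in total variation.

*Step 4: the sample.* The vectors $z_1,\dots,z_n$ are observed, and they are independent $N(0,I_d)$ under both priors, whatever the signs. Condition on them. Join two records if their $z$ values are within $2\ell$ in the maximum norm. Different connected components involve disjoint signs, so they are independent under each prior.

Squared Hellinger distance is subadditive over independent components. By Step 3, the isolated records contribute $O(n^{-2})$ in expectation.

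For any other component, convexity and subadditivity bound its contribution by a sum over its records with the signs held fixed. For fixed signs, the two joint densities of $(D,R)$ have ratio $1+O\{\theta(\log n)^C\}$ on $\mathcal T$. Each such record thus contributes $\lesssim\theta^2$, apart from a term due to $\mathcal T^c$ whose expectation is $O(n^{-3})$. The expected number of these records is at most $Cn^2\ell^d$.

The squared Hellinger distance between the two mixtures is therefore
$$\lesssim\theta^2n^2\ell^d+n^{-2}=(\log n)^{-2C_1}+n^{-2}.$$
The hidden logarithmic power does not depend on $C_1$, so this distance tends to zero for large $C_1$. Under one of the priors, any estimator has error at least $\theta/2$ with probability at least $1/2-o(1)$. ∎

## Appendix C. A Lemma on Matrix Prediction

The following is a variant of the bounds of Tsuda, Rätsch and Warmuth (2005) and Hazan, Kale and Shalev-Shwartz (2012). We include a proof because our weights need not be bounded.

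**Lemma 6.** *Let $x$ and $y$ be unknown vectors with entries in $[-1,1]$ and total length at most $NF$. A request consists of pairs $(i_s,j_s)$, $s=1,\dots,F$, with the $i_s$ distinct and the $j_s$ distinct, and weights satisfying $\sum_s\chi_s^2\le F$. Its value is $F^{-1}\sum_s\chi_sx_{i_s}y_{j_s}$. For each $\eta>0$ there is a predictor that, when told the sign of each error larger than $\eta$, makes at most $4N\{1+\log(NF)\}/\eta^2$ such errors.*

*Proof.* Stack $x$ and $y$ into a vector $\xi$, and put $W^*=\xi\xi^T$. This matrix lies in the convex set $\mathcal K=\{W\succeq0:W_{ii}\le1\text{ for all }i\}$. The predictor keeps a positive definite $W\in\mathcal K$, starting from $W=I$.

Given a request, replace the weights with $|\chi_s|>4/\eta$ by zero. This changes its value by at most $\eta/4$. Let $A$ be the symmetric matrix with entries $\chi_s/2$ at the positions of the pairs. Then $\|A\|_{\rm op}\le2/\eta$. Also, $A^2$ is diagonal, so $\operatorname{tr}(WA^2)\le F/2$. Predict $\operatorname{tr}(AW)/F$.

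After an error larger than $\eta$, the reported sign $\sigma$ satisfies $\sigma\operatorname{tr}A(W^*-W)\ge3\eta F/4$. Form $\tilde W=\exp(\log W+\sigma\eta A/2)$, and project it onto $\mathcal K$ in the Bregman divergence
$$\mathcal D(V,W)=\operatorname{tr}(V\log V-V\log W-V+W).$$
The Golden–Thompson inequality $\operatorname{tr}e^{A_1+A_2}\le\operatorname{tr}(e^{A_1}e^{A_2})$ and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give
$$\mathcal D(W^*,\tilde W)-\mathcal D(W^*,W)\le-\frac{\eta}2\,\sigma\operatorname{tr}A(W^*-W)+\frac{\eta^2}4\operatorname{tr}(WA^2)\le-\frac{\eta^2F}4 .$$
Bregman projection onto $\mathcal K$ does not increase the divergence from $W^*\in\mathcal K$. The divergence is nonnegative, and initially it is at most $NF\{1+\log(NF)\}$. The bound follows. ∎
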